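# A Necessary and Sufficient Vanishing Discount Condition for Average Optimality in Semicontinuous Markov Control Processes

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study Markov control processes with Borel state and control spaces, nonnegative and possibly unbounded costs, and possibly non-compact control sets, under either of the two usual sets of continuity and inf-compactness hypotheses. With no recurrence assumption and no bound on relative values, we show that the optimal average cost is the upper limit of the normalized optimal discounted costs, provided that the discount factor may vary with time. This leads to a vanishing discount condition that is *necessary and sufficient* for the existence of an average cost optimal policy, in general randomized and nonstationary. If the costs are uniformly integrable over all policies (for instance, bounded), such a policy exists as soon as the optimal average cost is constant. For *stationary* policies there is no comparable criterion. The discounted values do not determine whether an optimal stationary policy exists, and the denumerable models that have one form a complete analytic, hence non-Borel, set.

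**Key words:** Markov control processes, average cost, vanishing discount, minimax, stationary policies, analytic sets

**AMS Subject Classifications:** 93E20, 90C40, 03E15

## 1 Introduction

The vanishing discount approach treats the average cost (AC) problem for a Markov control process (MCP) as a limit of $\alpha$-discounted problems. Montes-de-Oca and Hernández-Lerma [15] compared three versions of it, called C1, C2 and C3, which stem from work of Sennott, Schäl and Hernández-Lerma [10,20,21]. Each yields an AC-optimal stationary policy on Borel spaces with unbounded costs and controls, and each does so by bounding the differences between states of the optimal discounted cost $V_\alpha$. Feinberg, Kasyanov and Zadoianchuk [7] later weakened the bound to
$$\liminf_{\alpha\uparrow1}\,[V_\alpha(x)-\inf_yV_\alpha(y)]<\infty\quad\forall x. \tag{1.1}$$
See [5,6,22] for further variants. These conditions are only sufficient; two absorbing states with different costs violate all of them. The comparison in [15] thus raises a question: is there a last condition in this sequence, one that is also *necessary*?

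The answer depends on whether the optimal policy must be stationary. We assume that the cost is nonnegative and that the model is semicontinuous (Assumption 2.1 or 2.1′).

1. *The approach is exact if the discount factor may vary with time.* The optimal average cost $J(x)$ is the upper limit of the normalized optimal discounted costs. An AC-optimal policy exists if and only if these discounted costs satisfy a condition C0 (Theorem 3.2). The classical formula $J(x)=\lim(1-\alpha)V_\alpha(x)$ holds with a finite limit if and only if the convergence persists when the discount factor is random and unknown to the controller (Theorem 3.3).

2. *If the costs are uniformly integrable over all policies, a constant $J$ is always attained* (Theorem 4.1). No bound such as (1.1) is needed. Here and in item 1, the optimal policy may be randomized and nonstationary.

3. *No condition on the discounted values, and no Borel condition on the data of the model, characterizes the existence of AC-optimal stationary policies* (Theorem 5.1). This is so already for denumerable models with three actions and bounded costs. Moreover, the bound in (1.1) cannot be relaxed to any rate of divergence, however slow.

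In outline, with the first arrow known from the cited papers under their continuity hypotheses,
$$\begin{array}{ccccc}
\text{C1, C2, C3 or (1.1)}&\Longrightarrow&\text{optimal stationary policy}&&\\
&&\Downarrow&&\\
\text{uniform integrability, }J\text{ constant}&\Longrightarrow&\text{optimal policy}&\Longleftrightarrow&\text{C0}.
\end{array}$$

Non-geometric discounting has been studied by Monderer and Sorin [14] and by Renault and Venel [17], under uniform convergence or nonexpansiveness hypotheses. Mixtures of discount factors are the weighted criteria of Feinberg and Shwartz [8]. The idea of applying the minimax theorem to finitely many horizons appears in Renault [16]. We apply it to infinitely many horizons at once, with unbounded costs and controls and without equicontinuity. For general Borel models, $J$ is known to be lower semianalytic, with universally measurable $\varepsilon$-optimal policies [23]. In the semicontinuous case we obtain Borel measurability of both.

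The model and some standard tools are presented in §2. The three groups of results are proved in §§3, 4 and 5, respectively.

## 2 Markov Control Processes

**Notation.** A Borel space is a Borel subset of a Polish space, and measurability refers to Borel sets. Spaces of probability measures carry the topology of weak convergence. We set $0\cdot\infty=0$.

**Markov control models.** We use the model $(X,A,Q,c)$ of [15]. The state space $X$ and the action space $A$ are Borel spaces, and $A(x)$ is the set of actions admissible at $x$. The set $\mathbb K:=\{(x,a)\mid a\in A(x)\}$ is measurable and contains the graph of a measurable map. The transition law $Q$ is a stochastic kernel on $X$ given $\mathbb K$, and the cost $c:\mathbb K\to[0,\infty)$ is measurable.

A *policy* $\delta$ chooses admissible actions by measurable stochastic kernels given the history. A *stationary policy* is a measurable map $f$ with $f(x)\in A(x)$, applied at every step.

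**Performance criteria.** Put $c_t(\delta,x):=E_x^\delta c(x_t,a_t)$ and
$$J_n(\delta,x):=\frac1n\sum_{t<n}c_t(\delta,x),\qquad J(\delta,x):=\limsup_nJ_n(\delta,x),\qquad V_\alpha(\delta,x):=\sum_{t\ge0}\alpha^tc_t(\delta,x).$$
Let $J(x)$ and $V_\alpha(x)$ be the infima over $\delta$. A policy $\delta$ is *AC-optimal* if $J(\delta,x)=J(x)$ for all $x$.

A *weight* is a sequence $\beta=(\beta_t)_{t\ge0}$ of nonnegative numbers with sum 1. We write
$$v(\beta,\delta,x):=\sum_t\beta_tc_t(\delta,x),\qquad v(\beta,x):=\inf_\delta v(\beta,\delta,x).$$
A nonincreasing weight is called a *discount sequence*; it corresponds to the discount factors $\beta_{t+1}/\beta_t\le1$. For $\beta_t=(1-\alpha)\alpha^t$ we get $v(\beta,x)=(1-\alpha)V_\alpha(x)$. Another example is the uniform weight $u^n$ on $\{0,\dots,n-1\}$. Every discount sequence is a convex combination of the latter:
$$\beta=\sum_{n\ge1}\theta_nu^n,\qquad\theta_n:=n(\beta_{n-1}-\beta_n),\qquad\sum_{n<N}\theta_n\le N\beta_0. \tag{2.1}$$

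We call the model *semicontinuous* if it satisfies one of the next two assumptions.

**Assumption 2.1** For each $x\in X$:

(a) the set $\{a\in A(x)\mid c(x,a)\le r\}$ is compact for every $r$;

(b) $Q(B|x,\cdot)$ is continuous on $A(x)$ for every measurable $B\subset X$.

**Assumption 2.1′** For each compact $C\subset X$ and each $r$:

(a) the set $\mathbb K(C,r):=\{(x,a)\in\mathbb K\mid x\in C,\ c(x,a)\le r\}$ is compact;

(b) $Q$ is weakly continuous on $\mathbb K(C,r)$.

Assumption 2.1 is weaker than Assumption 2.3 of [15], so it covers the additive-noise systems with quadratic costs considered there. Assumption 2.1′ follows from Assumption (W\*) of [7].

We need three lemmas, all obtained by standard methods. For the last one, compare [1,3,19].

**Lemma 2.2** ([11] Theorem 28.8). *Let $Y,Z$ be Borel spaces, and let $G\subset Y\times Z$ be measurable with compact sections $G_y$. Then $y\mapsto G_y$ is a measurable map into the space of compact subsets of $Z$ with the Vietoris topology. The set $\{y\mid G_y\neq\emptyset\}$ is measurable, and on it there is a measurable selection of $G_y$.*

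**Lemma 2.3** *Under Assumption 2.1, $X$ has a topology with the same Borel sets in which it is a Borel space and Assumption 2.1′ holds.*

**Proof:** For rational $r$ and measurable $B$, define the compact set
$$\Gamma_{r,B}(x):=\{(a,Q(B|x,a))\mid a\in A(x),\ c(x,a)\le r\}.$$
By Lemma 2.2, $\Gamma_{r,B}$ is a measurable map into a space with a countable base $\mathcal U$. Start from countably many measurable sets that separate the points of $X$. In countably many steps, enlarge this family to a countable algebra $\mathcal A$ that contains $\Gamma_{r,B}^{-1}(U)$ for all rational $r$, all $B\in\mathcal A$ and all $U\in\mathcal U$.

Give $X$ the topology with base $\mathcal A$. It is induced by the measurable injection $x\mapsto(I_B(x))_{B\in\mathcal A}$, which is a Borel isomorphism onto a Borel subset of $\{0,1\}^{\mathcal A}$ ([11] §15.A). The maps $\Gamma_{r,B}$, $B\in\mathcal A$, are now continuous.

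Let $x_k\to x$, $a_k\in A(x_k)$ and $c(x_k,a_k)\le r$. Then $\Gamma_{s,B}(x_k)\to\Gamma_{s,B}(x)$ for all rational $s\geq r$ and $B\in\mathcal A$. Hence a subsequence of $\{a_k\}$ converges to some $a\in A(x)$ with $c(x,a)\le r$. Along any such subsequence, $Q(B|x_k,a_k)\to Q(B|x,a)$ for all $B\in\mathcal A$. Every open set is a countable disjoint union of members of $\mathcal A$, so this implies weak convergence. $\square$

Policies and costs depend only on the Borel sets. In proofs about semicontinuous models we may therefore suppose that Assumption 2.1′ holds.

A *flow* from $x$ is a sequence $\mu=(\mu_t)$ of probability measures on $X\times A$, concentrated on $\mathbb K$, whose state marginals $\hat\mu_t$ satisfy
$$\hat\mu_0(\{x\})=1,\qquad\hat\mu_{t+1}(\cdot)=\int Q(\cdot|y,a)\,\mu_t(dy,da).$$
The set $\mathcal M(x)$ of these flows is convex. Under any policy, the laws of $(x_t,a_t)$ form a flow that depends measurably on $x$.

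**Lemma 2.4** (a) *If $x\mapsto\mu^x\in\mathcal M(x)$ is measurable on a measurable set $E$, then one policy generates $\mu^x$ from every $x\in E$.*

(b) *Suppose that Assumption 2.1′ holds. Let $\mu^k\in\mathcal M(x)$, with $\limsup_k\int c\,d\mu^k_t<\infty$ for each $t$. Then a subsequence converges coordinatewise to some $\mu\in\mathcal M(x)$, and along it $\int c\,d\mu_t\le\liminf_k\int c\,d\mu_t^k$ for each $t$.*

**Proof:** (a) By [2] Proposition 7.27, $\mu_t^x(dy,da)=\hat\mu^x_t(dy)\kappa_t(da|x,y)$ for a stochastic kernel $\kappa_t$. At time $t$, use $\kappa_t(\cdot|x_0,x_t)$ if $x_0\in E$ and this measure is concentrated on $A(x_t)$. Otherwise use a fixed stationary policy. Induction on $t$ gives the claim.

(b) Suppose that $\hat\mu_t^k$ converges, as it does for $t=0$. A convergent sequence of probability measures on a Borel space is uniformly tight ([4] Theorem 11.5.3). Hence, by Markov's inequality, for each $\varepsilon>0$ there is a compact set $L=\mathbb K(C,r)$ with $\mu_t^k(L)\ge1-\varepsilon$ for all large $k$. By Prokhorov's theorem, a subsequence of $\mu^k_t$ converges to some $\mu_t$. We have $\mu_t(L)\ge1-\varepsilon$, so $\mu_t(\mathbb K)=1$.

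By Assumption 2.1′(a), the function $c$, extended by $+\infty$ outside $\mathbb K$, is lower semicontinuous. This gives the cost inequality.

If $\psi$ is bounded and continuous, then $\int\psi\,dQ$ agrees on $L$ with a continuous function on $X\times A$ having the same bound, by Tietze's theorem. As $\varepsilon$ is arbitrary, $\hat\mu_{t+1}^k\to\int Q\,d\mu_t$ along the subsequence. Induction and a diagonal argument complete the proof. $\square$

## 3 The Optimality Condition C0

For a general discount sequence, the analogue of $\alpha\uparrow1$ is $\beta_0\downarrow0$. Accordingly, define
$$\bar v(x):=\lim_{\varepsilon\downarrow0}\ \sup\{v(\beta,x)\mid\beta\text{ a discount sequence with }\beta_0\le\varepsilon\}.$$

**Condition 0 (C0).** There are measurable functions $e_t:X\to[0,\infty)$, $t\geq 0$, such that $e_t(x)\to0$ for each $x$ and
$$v(\beta,x)\le\bar v(x)+\sum_t\beta_te_t(x) \tag{3.1}$$
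for every $x$ and every discount sequence $\beta$.

This condition involves only optimal discounted costs, and it never compares two states. The policies that nearly attain $v(\beta,x)$ depend on $\beta$. The following lemma removes this dependence.

**Lemma 3.1** *Let the model be semicontinuous. Let $\beta^1,\beta^2,\dots$ be weights such that for each $t$ some $\beta^i_t$ is positive, and let $r_1,r_2,\dots$ be real measurable functions on $X$. Denote by $E$ the set of states $x$ such that*
$$v\Big(\sum_i\theta_i\beta^i,x\Big)\le\sum_i\theta_ir_i(x) \tag{3.2}$$
*for every probability vector $\theta$ with finite support. Then $E$ is measurable, and there is a policy $\delta$ such that*
$$v(\beta^i,\delta,x)\le r_i(x)\quad\forall i,\ \forall x\in E.$$

**Proof:** Write $L_i(\mu):=\sum_t\beta^i_t\int c\,d\mu_t$, and consider the measurable set
$$G:=\{(x,\mu)\mid\mu\in\mathcal M(x),\ L_i(\mu)\le r_i(x)\ \forall i\}.$$
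On $G_x$ each of the integrals $\int c\,d\mu_t$ is bounded. Thus $G_x$ is compact, by Lemma 2.4(b) and Fatou's lemma. In view of Lemmas 2.2 and 2.4(a), it suffices to show that $E=\{x\mid G_x\ne\emptyset\}$. If $G_x\neq\emptyset$, then (3.2) is immediate.

Conversely, fix $x\in E$ and $m\ge1$. Put $r:=(r_1(x),\dots,r_m(x))$, $\mathbf 1:=(1,\dots,1)$, and
$$D:=\{y\in\mathbb R^m\mid\text{some }\mu\in\mathcal M(x)\text{ has }L_i(\mu)\le y_i\text{ for all }i\le m\}.$$
This is a convex subset of $\mathbb R^m_+$ with $D+\mathbb R_+^m\subset D$. For a probability vector $\theta\in\mathbb R^m$ with positive entries,
$$v\Big(\sum_i\theta_i\beta^i,x\Big)=\inf_{y\in D}\theta\cdot y. \tag{3.3}$$
In particular, $D\neq\emptyset$ by (3.2).

Suppose that $r+\mathbf 1/m\notin D$. Separating this point from $D$, we obtain a probability vector $\theta$ with $\theta\cdot y\ge\theta\cdot r+1/m$ for all $y\in D$. Apply (3.2) and (3.3) to $\theta^\eta:=(1-\eta)\theta+\eta\mathbf 1/m$, where $0<\eta<1$. Since $D\subset\mathbb R_+^m$, we get
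$$\theta^\eta\cdot r\ge(1-\eta)(\theta\cdot r+1/m),$$
which is false for small $\eta$.

Hence, for each $m$, there is $\mu^m\in\mathcal M(x)$ with $L_i(\mu^m)\le r_i(x)+1/m$ for all $i\le m$. Lemma 2.4(b) applies to this sequence, and by Fatou's lemma the limit belongs to $G_x$. $\square$

We can now prove the main result of this section.

**Theorem 3.2** *Let the model be semicontinuous. Then:*

(a) *$J(x)=\bar v(x)$ for every $x\in X$;*

(b) *$J$ is measurable, and for each $\varepsilon>0$ there is a policy $\delta$ with $J(\delta,x)\le J(x)+\varepsilon$ for all $x$;*

(c) *an AC-optimal policy exists if and only if C0 holds.*

**Proof:** (a) If $J(\delta,x)<\infty$, then every $J_n(\delta,x)$ is finite, because $c\ge0$. By (2.1), each discount sequence satisfies
$$v(\beta,x)\le\sum_n\theta_nJ_n(\delta,x)\le N\beta_0\max_{n<N}J_n(\delta,x)+\sup_{n\ge N}J_n(\delta,x). \tag{3.4}$$
Letting $\beta_0\downarrow0$ and then $N\to\infty$ gives the familiar inequality $\bar v\le J$.

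For the converse, let $q$ be rational and $N\ge1$. Apply Lemma 3.1 to the weights $u^n$, $n\ge N$, with all bounds equal to $q$. We obtain a measurable set $E_{q,N}$ and a policy $\delta_{q,N}$ such that $J(\delta_{q,N},x)\le q$ on $E_{q,N}$. A convex combination of these weights is a discount sequence with $\beta_0\le1/N$. Therefore $\bar v(x)<q$ implies that $x\in E_{q,N}$ for some $N$, and so $J\le\bar v$.

(b) The preceding argument shows that $J(x)=\inf\{q\mid x\in\bigcup_NE_{q,N}\}$, which is measurable. Enumerate the pairs $(q,N)$. From an initial state $x$ with $J(x)<\infty$, use $\delta_{q,N}$ for the first pair such that $x\in E_{q,N}$ and $q<J(x)+\varepsilon$. From the other states, use any fixed policy.

(c) States with $J(x)=\infty$ play no role, since there (3.1) is void and every policy is optimal. The functions defined below are taken to be zero at such states.

Suppose that C0 holds, and put
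$$r_n(x):=J(x)+\frac1n\sum_{t<n}e_t(x).$$
By (a) and (3.1), inequality (3.2) holds for the weights $u^n$, $n\ge1$, whenever $J(x)<\infty$. Lemma 3.1 gives a policy $\delta$ with $J_n(\delta,x)\le r_n(x)$ for all $n$ and all such $x$. Since $r_n(x)\to J(x)$, this policy is AC-optimal.

Conversely, let $\delta$ be AC-optimal, and put
$$e_t(x):=\sup_{n>t}\,[J_n(\delta,x)-J(x)]^+.$$
These functions are finite and measurable, and they decrease to zero. Moreover, $J_n(\delta,x)\le J(x)+n^{-1}\sum_{t<n}e_t(x)$. Substituting in the first inequality of (3.4) and using (a), we obtain (3.1). $\square$

We next determine when a constant discount factor gives the right limit. Let $\mathcal R(\alpha_0)$ be the set of discount sequences
$$\beta_t=\sum_{i=1}^m\theta_i(1-\alpha_i)\alpha_i^t,$$
where $m\geq1$, $\theta$ is a probability vector and $\alpha_0\le\alpha_i<1$. Then $v(\beta,x)$ is the optimal normalized cost when the discount factor is drawn according to $\theta$ and hidden from the controller.

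**Theorem 3.3** *Let the model be semicontinuous, and let $x\in X$ and $j\in[0,\infty)$. Then $J(x)=\lim_{\alpha\uparrow1}(1-\alpha)V_\alpha(x)=j$ if and only if*
$$\lim_{\alpha_0\uparrow1}\ \sup_{\beta\in\mathcal R(\alpha_0)}|v(\beta,x)-j|=0. \tag{3.5}$$

**Proof:** Every $\beta\in\mathcal R(\alpha_0)$ satisfies $\beta_0\le1-\alpha_0$ and $v(\beta,x)\ge\sum_i\theta_i(1-\alpha_i)V_{\alpha_i}(x)$. Together with Theorem 3.2(a), this shows that (3.5) is necessary.

Now assume (3.5). Then $(1-\alpha)V_\alpha(x)\to j$, so $J(x)=\bar v(x)\ge j$. Given $\eta>0$, choose $\alpha_0$ so that the supremum in (3.5) is at most $\eta$. Apply Lemma 3.1, with all bounds equal to $j+\eta$, to the geometric weights with rational $\alpha\ge\alpha_0$. By monotone convergence, the resulting policy $\delta$ satisfies
$$|(1-\alpha)V_\alpha(\delta,x)-j|\le\eta\quad\forall\alpha\in(\alpha_0,1). \tag{3.6}$$

We finish with Karamata's argument (see [12]). Given $\varepsilon>0$, take a polynomial $\sum_{i=1}^dp_is^{i-1}$ that majorizes $s^{-1}I_{[1/e,1]}(s)$ on $(0,1]$ and has integral $\sum_ip_i/i\le1+\varepsilon$. Then
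$$J_n(\delta,x)\le\frac1n\sum_tc_t(\delta,x)\sum_ip_ie^{-it/n}=\sum_i\frac{p_i}{n}V_{e^{-i/n}}(\delta,x).$$
Since $n(1-e^{-i/n})\to i$, (3.6) yields
$$J(x)\le J(\delta,x)\le(1+\varepsilon)j+\eta\sum_i|p_i|/i.$$
The polynomial does not depend on $\eta$. Let $\eta\downarrow0$ and then $\varepsilon\downarrow0$. $\square$

**Example 3.4** (cf. [13]). A controller pays 1 per period until it decides to stop. If it stops after $n$ periods, the next $n^2$ periods are free and all later ones cost 1. On every path the cost is eventually 1, so $J=1$ at the initial state. On the other hand, taking $n\approx(1-\alpha)^{-2/3}$ gives
$$(1-\alpha)V_\alpha\le1-\alpha^n+\alpha^{n^2}\to0.$$
Thus constant discount factors do not suffice in Theorem 3.2(a) or in (3.5).

If instead $n$ is chosen at time 0 and the free periods start at once, then $\bar v=0$ and $J=1$. So inf-compactness cannot be omitted.

## 4 Sufficient Conditions for C0

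When the optimal average cost is finite, the conditions in [7,15] yield a constant $j^*=J(\cdot)$, a function $h\ge0$ and a stationary policy $f$ such that
$$j^*+h(x)\ge c(x,f(x))+\int h(y)Q(dy|x,f(x))\quad\forall x.$$
Iteration gives $J_n(f,x)\le j^*+h(x)/n$. Hence C0 holds in the special form $e_0=h$, $e_t=0$ for $t\ge1$.

We now show that, under an integrability hypothesis, the constancy of $J$ is by itself enough.

**Condition (U).** For each $x\in X$,
$$\lim_{r\to\infty}\ \sup_{\delta,t}E_x^\delta\big[c(x_t,a_t)I_{\{c(x_t,a_t)>r\}}\big]=0.$$

This holds if $c$ is bounded. It also holds if $c^p\le W$ and $\int W\,dQ\le\lambda W+b$ on $\mathbb K$, for a finite measurable function $W$ on $X$ and constants $p>1$, $0\leq\lambda<1$ and $b$. Note that (U) makes each $c(x,\cdot)$ bounded, so in a semicontinuous model it forces $A(x)$ to be compact.

**Theorem 4.1** *Let the model be semicontinuous and satisfy (U). If $J$ (equivalently, $\bar v$) is constant, then an AC-optimal policy exists, and so C0 holds.*

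**Proof:** Switching to a better policy may cause a long period of high costs. We will therefore switch with a small probability at a time, and let each disturbance die out before the next switch.

We use *procedures*, that is, policies that may also consult a sequence of independent coin tosses. A procedure generates flows that depend measurably on $x$. By Lemma 2.4(a), some policy generates the same flows. Thus (U) applies to procedures, and it suffices to construct an optimal procedure.

By (U), $B(x):=\sup_{\delta,t}c_t(\delta,x)$ is finite, and so is the constant value $j$ of $J$. By Theorem 3.2(b), there are policies $\sigma^i$ with
$$J(\sigma^i,y)\le j+2^{-i}\quad\forall y\in X,\ i\ge1.$$
We define procedures $\pi^i$, and times $t_1<t_2<\cdots$ that depend only on the initial state $x$, in such a way that
$$i\,[J(\pi^i,x)-j]\le1-2^{-i}. \tag{4.1}$$

Take $t_1:=0$ and $\pi^1:=\sigma^1$. For $i\ge2$, let $t_i$ be the least integer greater than $t_{i-1}$ such that
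$$J_n(\pi^{i-1},x)\le j+\frac2{i-1}\quad\forall n\ge t_i. \tag{4.2}$$
It exists by (4.1), and it is a measurable function of $x$. Let $\tilde\pi^i$ follow $\pi^{i-1}$ before time $t_i$, and then run $\sigma^i$ afresh from the current state. Let $\pi^i$ make this switch only with probability $1/i$, and otherwise continue with $\pi^{i-1}$. Then
$$J_n(\pi^i,x)=\Big(1-\frac1i\Big)J_n(\pi^{i-1},x)+\frac1iJ_n(\tilde\pi^i,x). \tag{4.3}$$

Under $\tilde\pi^i$, the random variable $J_n(\sigma^i,x_{t_i})$ is the conditional expectation, given $x_{t_i}$, of the average of $n$ one-stage costs. By (U), these variables are uniformly integrable in $n$. The first $t_i$ costs have finite expectations, so Fatou's lemma for uniformly integrable sequences gives
$$J(\tilde\pi^i,x)=\limsup_nE\,J_n(\sigma^i,x_{t_i})\le E\,J(\sigma^i,x_{t_i})\le j+2^{-i}.$$
Combined with (4.3), this proves (4.1) for $i$. From (4.2) and (4.3) we also get
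$$J_n(\pi^i,x)\le j+\frac{2+B(x)}i\quad\forall n\ge t_i. \tag{4.4}$$

Finally, let $\pi$ be the procedure that, at each time $t_i$, restarts with $\sigma^i$ with probability $1/i$. It agrees with $\pi^i$ before time $t_{i+1}$. Hence $J_n(\pi,x)=J_n(\pi^i,x)$ for $t_i\le n\le t_{i+1}$, and (4.4) yields $J(\pi,x)\le j$ for every $x$. $\square$

Part (a) of the next corollary characterizes the optimality conclusion of [15] Theorem 3.3, with stationarity left out.

**Corollary 4.2** *Let the model be semicontinuous and satisfy (U).*

(a) *Given $j^*\in[0,\infty)$, there is a policy $\delta$ with*
$$J(\delta,x)=J(x)=\lim_{\alpha\uparrow1}(1-\alpha)V_\alpha(x)=j^*\quad\forall x$$
*if and only if (3.5) holds at every $x$ with $j=j^*$.*

(b) *If for all $x,y\in X$ some policy leads from $x$ to $y$ with probability one, possibly in infinite expected time, then an AC-optimal policy exists.*

**Proof:** (a) Combine Theorems 3.3 and 4.1.

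(b) Let $\delta$ lead from $x$ to $y$ and, from the hitting time $\tau$ on, run a policy $\sigma$. Then
$$J_n(\delta,x)\le\frac1n\sum_{t<n}E_x^\delta\big[c(x_t,a_t)I_{\{\tau>t\}}\big]+J_n(\sigma,y).$$
The first term on the right tends to zero by (U). Thus $J(x)\le J(y)$ for all $x,y$, and Theorem 4.1 applies. $\square$

**Example 4.3** Randomization is needed in Theorem 4.1. Suppose that the state records the time and a level $k\geq0$, and that staying at level $k$ costs $1/(k+1)$ per period. A move to the next level that begins at time $t$ lasts $t+1$ periods, each of cost 1. Then $J\equiv0$. A nonrandomized policy has positive average cost if it moves finitely often, and average cost at least $1/2$ otherwise.

## 5 Further Results: Stationary Policies

Two questions remain. Can C0 be adapted to stationary policies? Can its existential quantifier over the sequence $\{e_t\}$ always be eliminated, as it was in Corollary 4.2(a)? Both answers are negative.

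Let $X$ be countably infinite and $A(x)=A=\{0,1,*\}$. The set $\mathfrak M$ of all pairs $(Q,c)$ is a Polish space under pointwise convergence of $Q(y|x,a)$ and $c(x,a)$. With the discrete topologies on $X$ and $A$, all these models are semicontinuous and satisfy Assumption 2.3 of [15].

A *tree* is a nonempty set of finite sequences of natural numbers that is closed under taking initial segments. It is *ill-founded* if it has an infinite branch. The trees form a compact metrizable space, in which the ill-founded ones are a complete analytic set ([11] Theorem 27.1). An analytic set to which they can be reduced by a continuous map is again complete analytic. In particular, it is neither Borel nor coanalytic.

**Theorem 5.1** *The models in $\mathfrak M$ that have an AC-optimal stationary policy form a complete analytic set. So do the models that have an AC-optimal policy.*

*Furthermore, let $\varphi$ be any function with $\varphi(\alpha)\to\infty$ as $\alpha\uparrow1$. There are three continuous maps $T\mapsto M_T$ from trees to $\mathfrak M$ such that $M_T$ has an AC-optimal stationary policy if and only if $T$ is ill-founded. They have the following respective properties.*

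(a) *The cost is bounded and $J\equiv0$. For every weight $\beta$ and state $x$, the value $v(\beta,x)$ does not depend on $T$. Also, $\sup_xV_\alpha(x)\le\varphi(\alpha)$ for $\alpha$ near 1.*

(b) *The cost takes values in $\{0,1\}$, $J\equiv2/3$, and $Q$ does not depend on $T$. There is a state that is reached from every initial state in an expected time bounded over all policies, and its mean return time is at most 3. If $T$ is not ill-founded, even randomized stationary policies are not AC-optimal.*

(c) *The cost is unbounded and $J\equiv0$. If $T$ is not ill-founded, no policy is AC-optimal.*

The first construction unfolds a classical ladder example ([18] Chapter V) along a tree. The second is in the spirit of Fisher and Ross [9].

**Proof:** All three constructions use finite words in the letters 0 and 1. Fix a map $p:\mathbb N\to\mathbb N$ that takes each value infinitely often. For a word
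$$w=0^{n_1}1\,0^{n_2}1\cdots0^{n_k}1\,0^{n},$$
let $|w|$ be its length and $k(w)=k$ its number of ones. Call $w$ *live* if $(p(n_1),\dots,p(n_k))\in T$ or $1\le k\le n_1$, and *dead* otherwise. The empty word $\emptyset$ is live, and prefixes of live words are live.

Call an infinite 0–1 sequence *good* if it has infinitely many ones and all its prefixes are live. A good sequence determines an infinite branch of $T$. Conversely, given a branch $(b_i)$, choose $n_i\ge i$ with $p(n_i)=b_i$. This gives a good sequence $\omega=0^{n_1}10^{n_2}1\cdots$ whose ones have density zero.

The state spaces below are identified with $X$ by fixed bijections. Each entry of $Q$ and $c$ depends on $T$ through the liveness of at most one word, so the maps $T\mapsto M_T$ are continuous.

*Construction (a).* Choose $\alpha_0<\alpha_1<\cdots\uparrow1$ such that $\varphi(\alpha)\ge k+1$ for $\alpha\ge\alpha_k$, and put $\varepsilon_k:=1-\alpha_{k+1}$. The states are the words. At $w$:

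- action 0 costs $\varepsilon_{k(w)}$, and leads to $w0$ if $w$ is live and back to $w$ if $w$ is dead;
- action 1 costs 1 and leads to $w1$;
- action $*$ costs 1 and leads to $\emptyset$.

Under a given sequence of actions, the numbers $k(x_t)$, and hence the costs, do not depend on $T$. The system is deterministic, so $v(\beta,x)$ is an infimum over action sequences and does not depend on $T$ either.

Use action 1 for $k$ steps and action 0 thereafter. This shows that $J\le\varepsilon_k$ for every $k$, so $J\equiv0$. For $\alpha_k\le\alpha<\alpha_{k+1}$, it also shows that
$$V_\alpha\le k+\frac{\varepsilon_k}{1-\alpha}\le k+1\le\varphi(\alpha).$$

If $T$ is ill-founded, choose the next letter of $\omega$ at each prefix of $\omega$, and choose $*$ elsewhere. This stationary policy has average cost 0 from every state.

Conversely, let $f$ be an AC-optimal stationary policy, and consider its path from $\emptyset$. No state is repeated, since all costs are positive and an eventually periodic path has positive average cost. So the path never uses $*$, and never uses 0 at a dead word. Its states are therefore the prefixes of an infinite sequence. This sequence has infinitely many ones, for otherwise the average cost would be some $\varepsilon_k$. It has no dead prefix, for after such a prefix only action 1 would be used and the average cost would be 1. The sequence is thus good, and $T$ is ill-founded.

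*Construction (b).* The states are the words, together with a *holding state* $w'$ for each word $w$ that ends in 1. Action $*$ acts as action 0.

- From a word $w$, the system moves to $\emptyset$ with probability $1/2$. Otherwise it moves to $w0$ under action 0, and to $(w1)'$ under action 1.
- From $w'$, under any action, it moves to $w$ with probability $2^{k(w)-|w|}$, and otherwise stays at $w'$.

The cost is 0 at $w'$ if $w$ is live. At all other states it is 1.

Consider one cycle, from $\emptyset$ until the return to $\emptyset$, under any policy. The expected number of steps spent at words is 2. Put
$$\nu(w):=2^{|w|}P(\text{the cycle visits }w).$$
Then $\nu(\emptyset)=1$ and $\nu(w0)+\nu(w1)=\nu(w)$, so $\nu$ defines a probability measure on infinite 0–1 sequences. The expected time spent at $w'$ is $2^{-k(w)}\nu(w)$. Hence the expected time $H$ spent at holding states, and the expected time $Z$ spent at zero cost, are
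$$H=\sum_{k\ge1}2^{-k}\nu(\text{there is a }k\text{th one}),$$
$$Z=\sum_{k\ge1}2^{-k}\nu(\text{there is a }k\text{th one, and the prefix ending with it is live}).$$
Thus $Z\le H\le1$, and the mean return time $2+H$ is at most 3. Moreover, $Z=1$ if and only if $\nu$-almost every sequence is good.

The same computation bounds the expected time to reach $\emptyset$ from a word $w$ by $2+2^{|w|}$. Adding the mean holding time when necessary, we get a finite bound $K(x)$ for every state $x$, valid for all policies.

Fix a policy and an initial state $x$, and let $N_n$ be the number of visits to $\emptyset$ before time $n$. Each cycle contains, conditionally on the past, at most one zero-cost step on average. Hence
$$n-nJ_n\le K(x)+EN_n.$$
The state $\emptyset$ is entered only from words, with probability $1/2$, and each step at a word costs 1. Hence $EN_n\le1+nJ_n/2$. These two inequalities give $J\ge2/3$.

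By the renewal-reward theorem, a stationary policy, randomized or not, has average cost $1-Z/(2+H)$ from every state. The stationary policy that follows the sequence $0^k1^k000\cdots$ has $Z=H=1-2^{-k}$. Therefore $J\equiv2/3$.

Since $Z\le H\le1$, a randomized stationary policy is optimal if and only if $Z=1$. This requires a good sequence. Conversely, a good sequence can be followed by a nonrandomized stationary policy, for which $Z=1$.

*Construction (c).* The states are the pairs $(w,t)$, with $w$ a word and $t\ge0$ an integer. Action $a\in\{0,1\}$ leads to $(wa,t+1)$, and action $*$ leads to $(\emptyset,t+1)$. Action 0 costs $1/(k(w)+1)$, and action 1 costs 1 at live words. Action 1 at dead words and action $*$ cost $2^t$; call these moves *expensive*.

As in (a), $J\equiv0$. If $T$ is ill-founded, the stationary policy defined from $\omega$ in (a) is optimal here too.

Suppose that $T$ is not ill-founded. Let $x=(\emptyset,0)$ and $J(\delta,x)<\infty$. Then $c_t(\delta,x)=O(t)$, so the probability of an expensive move at time $t$ is $O(t2^{-t})$. By the Borel–Cantelli lemma, almost surely there are only finitely many expensive moves.

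After the last use of $*$, if any, action 1 is then used only finitely often. Otherwise, as there is no good sequence, the word would eventually be dead and infinitely many moves would be expensive. So $c(x_t,a_t)$ converges almost surely to a positive limit, and $J(\delta,x)>0$ by Fatou's lemma. Thus no policy is AC-optimal.

*Complete analyticity.* Construction (c) reduces the ill-founded trees to each of the two sets in the theorem. It remains to show that these sets are analytic.

Regard $\mathfrak M\times X$ as the state space of a single MCP whose first coordinate never changes. It satisfies Assumption 2.1. By Theorem 3.2(b), the optimal average cost is therefore a measurable function of the model and the initial state.

The policies on $X$ form a compact metrizable space, since there are countably many finite histories, and the stationary policies form a closed subset. The pairs $(M,\delta)$ such that $\delta$ is AC-optimal in $M$ form a Borel set. Both sets in the theorem are thus projections of Borel sets. $\square$

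**Remark 5.2** (a) By construction (a), two models can have the same optimal values for all discount sequences while only one of them has an AC-optimal stationary policy. No condition on these values can therefore be necessary and sufficient for the existence of such a policy. The same construction shows that a bound $V_\alpha(x)-\inf_yV_\alpha(y)\le\varphi(\alpha)$ with $\varphi\to\infty$ is never sufficient. In this sense (1.1) is the weakest possible growth condition.

(b) A condition built from the numbers $Q(y|x,a)$ and $c(x,a)$ by arithmetic, comparisons, countably many limits, and quantifiers over countable sets defines a Borel subset of $\mathfrak M$. No such condition is equivalent to the existence of an AC-optimal stationary policy. By construction (b), this remains true within the class of models that have a state which is positive recurrent under all policies.

(c) Likewise, construction (c) shows that C0 is not equivalent to any such condition. It also shows that (U) cannot be dropped from Theorem 4.1.

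## 6 Concluding Remarks

For semicontinuous MCPs with nonnegative costs, the optimal discounted costs for time-varying discount factors determine both the optimal average cost and whether it is attained. They do not determine whether it is attained by a stationary policy. The bounds on relative values in [7,15] secure stationarity, but no Borel weakening of them can be both necessary and sufficient for it.

Condition C0 may be hard to verify in a given model, and Theorem 4.1, which avoids verifying it directly, requires (U) and hence compact control sets. It would be useful to find a substitute for (U) that admits non-compact control sets, such as those of the linear regulator. Theorem 5.1(c) shows that some such hypothesis is needed.
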